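# Dynamic lot sizing for a process with memory: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

We study single-item lot sizing with real production quantities, where the setup cost depends on whether weighted sums of the last few production quantities lie between time-invariant thresholds. The warm/cold rule of Toy and Berk is the case that looks back one period. Allowing time-varying costs, we classify every fixed finite family of such rules that contains theirs. The problem is solvable in polynomial time if the non-zero weights of each rule are equal and consecutive, and it is NP-hard otherwise. We then take the rule that charges a setup whenever production moves to a new rate. This problem is *strongly* NP-hard, even with no capacity and with constant setup and holding costs. In that same setting it has a fully polynomial-time approximation scheme.

## 1. Introduction

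The effort needed to prepare a process often depends on what it has been doing. Toy and Berk (2006) model this with a threshold: the process stays *warm*, and its next setup is cheap, only if enough was produced in the preceding period. A manager can then avoid a cold setup by running the process slowly, which is the undertime option.

Many processes remember more than one period. The temperature of a furnace reflects several recent loads, with the latest counting most. A supplier may tie a rebate to the volume of the last three orders, or to growth over the last order. Undertime itself has a memory, because a feeder or kiln may have to be recalibrated whenever its rate changes. In each case, the setup cost depends on a weighted sum of recent production quantities.

Exact lot sizing algorithms usually rest on one structural fact: every cumulative production level of an optimal plan can be computed from a single period with zero inventory. We ask which kinds of memory are compatible with such algorithms. Among weighted-sum rules, the answer is moving totals and nothing else, unless P = NP.

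The structural approach goes back to Wagner and Whitin (1958). It was extended to constant capacities by Florian and Klein (1971), to piecewise concave costs by Swoveland (1975), and to start-up costs by Karmarkar *et al.* (1987). Koca *et al.* (2014) obtain polynomial time for any fixed number of time-invariant cost breakpoints. For recent work in this line, see Papadopoulos (2026) and Mehiri *et al.* (2026). Time-varying capacities, on the other hand, make the problem NP-hard, although it remains solvable in pseudo-polynomial time (Florian *et al.*, 1980; Bitran and Yanasse, 1982).

Closest to our setting are the models that link consecutive production quantities. Toy and Berk (2006) give an $O(N^3)$ algorithm for their model with Wagner-Whitin-type costs and free warm setups. Later work treats heuristics (Toy and Berk, 2013) and random demand (Caliskan-Demirag *et al.*, 2013). Zangwill (1966) and Korgaonker (1977) allow piecewise concave costs of changing the production level, but assume non-decreasing demands. Damcı-Kurt *et al.* (2016) study the polyhedra of ramping constraints. We know of no earlier classification of such rules. Nor do we know of a result on the complexity of a fixed charge per rate change under general demands.

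Our contributions are the following.

(i) We classify every fixed family of weighted-sum rules containing the warm/cold rule as polynomial or NP-hard, with time-invariant thresholds and time-varying costs.

(ii) We prove that a fixed charge per rate change makes uncapacitated lot sizing strongly NP-hard, even with constant costs.

(iii) We give a fully polynomial-time approximation scheme (FPTAS) for this constant-cost problem.

The polynomial half of (i) applies the classical extreme-point argument, and (iii) uses standard rounding. The main work lies in the two hardness theorems. Three ideas in them have precedents. Encoding Subset Sum in the choices along a polygonal path is used for minimum-link paths by Kostitsyna *et al.* (2017). Encoding exact covers by prime factors is the standard reduction for Subset Product (Garey and Johnson, 1979). That strong NP-hardness can coexist with an FPTAS for rational-valued problems was observed by Wojtczak (2018).

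Section 2 formulates the model. Section 3 states the structural and hardness results, Section 4 gives the algorithms, and Section 5 concludes. The Appendices contain an example and the longer proofs.

## 2. Model: Assumptions and Formulation

There are $N$ periods with known demands $D_t\ge 0$. Production in period $t$ is a real number $x_t\in[0,R]$, where the capacity $R$ is constant and may be infinite. We set $x_t=0$ for $t\le 0$. Let $X_t$ and $S_t$ denote cumulative production and cumulative demand. The ending inventory $y_t=X_t-S_t$ must be non-negative, and $y_0=y_N=0$. All data are rational and all costs are non-negative.

A *rule* is a non-zero rational vector $a=(a_0,\dots,a_m)$. Its *index* in period $t$ is

$$L^a_t=a_0x_{t-m}+a_1x_{t-m+1}+\dots+a_mx_t .$$

Fix a finite family $\mathcal A$ of rules. For each $a\in\mathcal A$, an instance specifies two thresholds $Q^a\le \bar Q^a$ that do not depend on $t$. It also specifies surcharges $K^a_t$ and $\bar K^a_t$ for setting up when the index is too low or too high. The problem is

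$$(P_{\mathcal A}):\quad \min\sum_{t=1}^N\Big\{c_tx_t+h_ty_t+\mathbf 1[x_t>0]\Big(k_t+\sum_{a\in\mathcal A}\big(K^a_t\,\mathbf 1[L^a_t<Q^a]+\bar K^a_t\,\mathbf 1[L^a_t>\bar Q^a]\big)\Big)\Big\}.$$

The *warm/cold rule* is $a=(1,0)$, whose index is $x_{t-1}$. With no upper surcharge, it gives the setup structure of Toy and Berk (2006). Their variable warming cost is added in Section 4.1.

**Definition 1.** A rule is *flat* if its non-zero weights are equal and occupy consecutive positions.

For example, $(1,0)$ and $(1,1,1,0)$ are flat. The rules $(1,2,0)$, $(1,0,1,0)$ and $(-1,1)$ are not.

Take the rule $(-1,1)$ with both thresholds zero, $R=\infty$, $c_t=k_t=0$, and constant costs $K,h>0$. This gives the *rate-change problem*

$$(RC):\quad \min\; K\cdot\#\{t: x_t>0,\ x_t\ne x_{t-1}\}+h\sum_{t=1}^N y_t .$$

It is the Wagner-Whitin problem with one change: repeating the previous period's quantity needs no setup.

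## 3. Structural results

We begin with flat rules. By rescaling the thresholds, and exchanging their roles if necessary, we may assume that all non-zero weights equal one. Let $q_1,\dots,q_r$ list the thresholds together with $R$, if it is finite. Define

$$V=\Big\{S_u+\sum_{i=1}^r n_iq_i:\ 0\le u\le N,\ n_i\in\mathbb Z,\ |n_i|\le N\Big\}.$$

Since $r\le 2|\mathcal A|+1$ is fixed, the size $|V|=O(N^{r+1})$ is polynomial.

**Proposition 1.** *If all rules are flat, every feasible instance has an optimal plan with $X_t\in V$ for all $t$.*

*Proof.* Take any feasible plan. Consider the polytope of feasible plans that are idle whenever it is idle, and that satisfy each inequality $L^a_t\ge Q^a$ or $L^a_t\le\bar Q^a$ that it satisfies. No plan in this polytope has larger setup costs, and the remaining costs are linear. Hence some vertex is at least as good.

The index of a flat rule is a difference of two cumulative production levels. Every constraint therefore bounds a single $X_u$ by $S_u$, or bounds a difference by $0$ or some $q_i$.

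At a vertex, each $X_t$ is joined by a path of tight difference constraints to a variable with $X_u=S_u$. Otherwise its whole connected component could be shifted slightly in both directions. A simple path has at most $N$ edges, so $X_t\in V$. Since $V$ is finite, an optimum exists. ∎

This argument covers every tractable family that contains the warm/cold rule.

**Theorem 1.** (*Dichotomy theorem.*) *Let $\mathcal A$ be a fixed finite family of rules containing the warm/cold rule.*

(i) *If every rule in $\mathcal A$ is flat, then $(P_{\mathcal A})$ is solvable in polynomial time.*

(ii) *If some $a\in\mathcal A$ is not flat, then $(P_{\mathcal A})$ is NP-hard, even with $R=\infty$ and $c_t=k_t=0$. If this $a$ has non-negative weights, the result holds with all upper surcharges equal to zero.*

*Proof.* Part (i) is proved in Section 4.1 and part (ii) in Appendix B. ∎

For instance, add to the warm/cold rule a surcharge for $x_{t-1}+x_{t-2}<Q$. The problem stays polynomial. If the test is $2x_{t-1}+x_{t-2}<Q$ instead, it is NP-hard. A non-flat index involves at least three cumulative production levels, so it can carry a quantity past a period of zero inventory and modify it on the way.

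The proof of part (ii) uses time-varying costs and large numbers. For the rate-change rule, neither is needed.

**Theorem 2.** (*Rate-change theorem.*) *Problem* (RC) *is strongly NP-hard. Specifically, it is NP-hard when $h=1$ and when $K$ and all demands are positive integers bounded by a polynomial in $N$.*

*Proof.* See Appendix B. Appendix A illustrates the mechanism. ∎

### 3.1. *A digression: nearly constant demand and integer lots*

The instances in Theorem 2 consist of a constant base demand and small fluctuations. The base demand may be increased without affecting the proof. The theorem therefore holds when all demands are within 1% of one another. The proof also does not use the constraint $y_N=0$.

If lots must be integers, (RC) is solved in pseudo-polynomial time by dynamic programming on $(t,X_t,x_t)$. Theorem 2 excludes such an algorithm for real lots, unless P = NP. In this sense, a divisible product is harder to plan than a discrete one.

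## 4. Computational results

### 4.1. *Solution algorithms for flat rules*

*Proof of Theorem 1(i).* Let $m+1$ be the largest length of a rule. The cost and feasibility of period $t$ depend only on $X_{t-m-1},\dots,X_t$. By Proposition 1, it suffices to run a forward recursion over the states $(X_{t-m},\dots,X_t)\in V^{m+1}$. This takes $O(N|V|^{m+2})$ operations. ∎

The original warm/cold model needs a smaller state. In that model, a setup in period $t$ costs $K_t$. If $x_{t-1}\ge Q$, the planner may instead pay $k_t+\omega_{t-1}(R-x_{t-1})$.

**Corollary 1.** *With constant $Q$ and finite constant $R$, this model is solvable in $O(N^4)$ operations for arbitrary non-negative $K_t,k_t,\omega_t,c_t,h_t$.*

*Proof.* Once the warm periods are fixed, the warming cost is linear. The proof of Proposition 1 therefore applies, with $|V|=O(N^3)$.

Take as the state $X_t$ and an indicator of whether the process is kept warm. Each type of transition has a cost affine in $x_t$, over $\{0\}$, $[0,R]$ or $[Q,R]$. After sorting $V$ once, each type is a sliding-window minimum. It takes $O(|V|)$ operations per period. ∎

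### 4.2. *Approximating the rate-change problem*

**Theorem 3.** (*Approximation theorem.*) *For every $\varepsilon>0$, a plan for* (RC) *costing at most $1+\varepsilon$ times the optimum can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Assume $\varepsilon\le1$ and $S_N>0$. The optimum is at least $K$. The lot-for-lot plan shows that it is at most $NK$, so an optimal plan has $y_t\le NK/h$ for all $t$.

Put $\Delta=\varepsilon K/(hN)$. Form a graph whose nodes are the pairs $(t,z)$ with

$$z\in\Delta\mathbb Z\cup\{S_N\},\qquad S_t\le z\le\min\{S_N,\ S_t+NK/h+\Delta\}.$$

There are $O(N^3/\varepsilon)$ nodes. Join $(t,z)$ to $(t',z')$ if $t'>t$, $z'\ge z$, and producing at a constant rate between them causes no shortage. The length of the arc is its holding cost, plus $K$ if $z'>z$. Every path from $(0,0)$ to $(N,S_N)$ gives a plan costing at most its length.

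Now divide an optimal plan into maximal stretches of constant rate. At their end points, replace $X_t$ by $\min\{\Delta\lceil X_t/\Delta\rceil,S_N\}$, and interpolate linearly. This map is monotone and leaves idle stretches idle. It raises each inventory by an amount in $[0,\Delta]$. We obtain a path whose length exceeds the optimum by at most $hN\Delta=\varepsilon K$, so a shortest path suffices. ∎

Theorems 2 and 3 are consistent because the optimal value need not be an integer. Even with small integer data, its denominator can be very large.

## 5. Conclusions and future work

With time-invariant thresholds and general costs, the warm/cold model stays tractable when any fixed family of moving-total rules is added. Every other weighted-sum rule makes it NP-hard. The assumption that rates can be adjusted free of charge is also essential. With a constant charge per adjustment, exact planning is strongly NP-hard even without capacity, although near-optimal planning remains polynomial.

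Several questions remain. We have shown strong NP-hardness, and hardness under constant costs, only for the rate-change rule. It would be useful to know which other rules share these properties. For weights of mixed sign, our reduction uses equal lower and upper thresholds with surcharges on both sides, so the one-sided case is not settled here.

## Appendices

### Appendix A: An illustrative example

Suppose that demand and production run at 10 units per period, except for a short burst of demand. The burst can be met in two ways.

| Period | $b-1$ | $b$ | $b+1$ | $b+2$ | Rate changes | Total inventory |
|---|---|---|---|---|---|---|
| Demand | 10 | 12 | 11 | 11 | | |
| Short run | 10 | 12 | 12 | 10 | 2 | 1 |
| Long run | 11 | 11 | 11 | 11 | 2 | 1 |

The two plans cost the same, and both have zero inventory at the end of period $b$.

Now let the rate before the burst be $10+\sigma$, and the rate after it $10+\sigma'$. Keep cumulative production fixed at the times $b-\lambda-2$, $b$ and $b+\lambda'+2$. The short run forces $\sigma'(\lambda'+1)=\sigma(\lambda+1)$, whereas the long run forces $\sigma'\lambda'=\sigma\lambda$.

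Each burst thus offers a choice between two multipliers at equal cost. The proof of Theorem 2 spaces the bursts so that the multipliers can have product one exactly when a given set system has an exact cover.

### Appendix B: Proofs

We reduce from two NP-complete problems (Garey and Johnson, 1979). *Subset Sum* asks whether some of the positive integers $s_1,\dots,s_n$ add up to $B$. *Exact Cover by 3-Sets* asks whether some of a given collection of triples partition $\{1,\dots,3q\}$.

#### B.1. Proof of Theorem 1(ii)

Delete the leading and trailing zeros of the non-flat rule, so that $a=(a_0,\dots,a_m)$ with $a_0a_m\neq0$ and $m\ge1$. An *$a$-system* in real variables $\xi_1,\dots,\xi_N$ consists of:

- a partition of the variables into consecutive *blocks*, each with a prescribed rational total;
- distinct inequalities of the form $\pm\xi_t\ge0$ or $\pm(a_0\xi_t+\dots+a_m\xi_{t+m})\ge0$, the latter being called *windows*;
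- an integer budget $U\ge0$.

Each inequality is either compulsory or optional. An optional inequality carries a positive integer charge for being violated. The question is whether there is a solution with total charge at most $U$. We call the system *one-sided* if only the sign $+$ occurs.

Part (ii) follows from the next two lemmas.

**Lemma 1.** *Deciding $a$-systems reduces in polynomial time to $(P_{\mathcal A})$ with $R=\infty$ and $c_t=k_t=0$. One-sided systems need no upper surcharges.*

*Proof.* A solvable rational linear system has a solution of polynomial encoding length, and an unsolvable one has a Farkas certificate of polynomial encoding length (Schrijver, 1986, Chapter 10). Hence we can compute an integer $\Gamma\ge1$ of polynomial length, bounding all block totals in absolute value, with the following property. Impose the block totals and any subset of the inequalities. Then either there is a solution with all $|\xi_t|\le\Gamma$, or there is none even if each block total may be wrong by $1/\Gamma$.

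We may assume that the system ends with enough singleton blocks of total zero that every inequality corresponds to an index in a period of the horizon. This allows for the trailing zeros of the rules. Put

$$\epsilon=\frac1{4N^2\Gamma(2U+2)},\qquad x_t=1+\epsilon\xi_t .$$

Give the warm/cold rule both thresholds equal to $1$, and give $a$ both thresholds equal to $\sum_ja_j$. Every inequality of the system is then a threshold test in some period. Let its surcharge be its charge if it is optional, and $U+1$ if it is compulsory. All other surcharges are zero.

If $t$ ends a block, let $S_t$ be $t$ plus $\epsilon$ times the sum of the block totals so far, and let $h_t=(2U+2)\Gamma/\epsilon$. Otherwise, let $S_t=t-\epsilon N\Gamma$ and $h_t=2U+2$. Every demand is at least $1-2\epsilon N\Gamma\ge1/2$.

Suppose the system has a solution with charge at most $U$. Then it has one with all $|\xi_t|\le\Gamma$. The corresponding plan has zero inventory at block ends, and inventory in $[0,2\epsilon N\Gamma]$ elsewhere. It costs at most $U+1/2$.

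Conversely, take a plan costing at most $U+1/2$. It is never idle, since an idle period would require carrying at least half a unit at a cost of at least $U+1$. It therefore pays for every inequality that it violates. So it satisfies all compulsory inequalities, and its total charge is at most $U$.

Its inventory at each block end is at most $\epsilon/(2\Gamma)$, so its block totals are correct to within $1/\Gamma$. By the choice of $\Gamma$, the inequalities that it satisfies can also be met with exact totals. ∎

**Lemma 2.** *If $a$ is not flat, deciding $a$-systems is NP-hard. If also $a\ge0$, this holds for one-sided systems.*

*Proof.* Take a Subset Sum instance with $1\le B\le\Sigma:=\sum_js_j$. Write $s(J)=\sum_{j\in J}s_j$.

The system is a sequence of *stages*. A stage consists, in order, of $m-1$ *lead* variables, an *entry* $v$, then $m$ *fillers* with sum $w$, and an *exit* $z$. Each lead variable is a block by itself, with total zero unless stated otherwise. The other variables form one block, with

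$$v+w+z=d. \tag{1}$$

Each filler is required to be non-negative. The exit of a stage and the entry of the next are $m$ positions apart. The window spanning them is compulsory, and we call it the *link*.

*Case 1: all non-zero weights are equal.* Scale them to one. As $a$ is not flat, $a_p=0$ for some $0<p<m$.

Use stages $0,\dots,n+1$ and the sign $+$ throughout. In stage $0$, set $d=0$ and require $v\ge0$. In stage $n+1$, set $d=B$ and require $z\ge0$.

In stage $j\in\{1,\dots,n\}$, set $d=a_{m-p}s_j$. Fix the lead variable that lies $p$ positions before the entry at $-s_j$. Make the window starting at that variable optional, with charge $s_j$. This window gives weight zero to the entry and ends at a filler of weight one. It can therefore be satisfied exactly when $w_j\ge s_j$.

The link into stage $j$ reads $z_{j-1}-a_{m-p}s_j+v_j\ge0$. With (1), it gives

$$-z_j\ge -z_{j-1}+w_j .$$

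The first and last stages give $-z_0\ge0$ and $-z_n\le B$. So if the optional windows of a set $J$ are satisfied, then $s(J)\le B$. Conversely, any $J$ with $s(J)\le B$ is attained by taking $v_0=0$, tight links, $w_j=s_j$ on $J$, and $w=0$ elsewhere.

The charge is $\Sigma-s(J)$. Hence the budget $U=\Sigma-B$ can be met exactly when some $J$ has $s(J)=B$.

*Case 2: two non-zero weights differ.* Negating $a$ if necessary, let its largest weight $\gamma$ be positive. Choose a non-zero weight $\beta=a_p<\gamma$. Reversing the order of the variables turns a system for the reversed rule into an $a$-system. We may therefore assume that $\gamma$ occurs after position $p$. Put

$$\rho=a_0/a_m,\qquad \kappa=1-\beta/\gamma,\qquad g=|\kappa-1|,\qquad e=\operatorname{sign}(\kappa-1).$$

Note that $\kappa>0$ and $\kappa\ne1$.

Measure the variables of the $i$th stage in units of $\rho^i$. From now on, $v,w,z,d$ and all sign requirements refer to these scaled variables. The link expression equals $a_m\rho^{i+1}(z_i+v_{i+1})$. We choose its sign so that it reads $z_i+v_{i+1}\ge0$, that is,

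$$v_{i+1}\ge v_i+w_i-d_i. \tag{2}$$

The *option* of a stage is the window with the entry in position $p$, signed so that its value in scaled variables must be non-negative. Its other positions hold lead variables and fillers of the same stage. Its value is at most $\beta v+\gamma w$, with equality when all of $w$ is placed on a filler of weight $\gamma$. For $w\ge0$, the option can therefore be satisfied exactly when

$$v+w\ge\kappa v. \tag{3}$$

If $a\ge0$, then $\rho>0$ and all the signs chosen are $+$.

Let $M=\Sigma+1$ and $\delta_j=\zeta\kappa^js_j/(\kappa-1)$. Choose the rational $\zeta>0$, of polynomial length, so that every $|\delta_j|$ and every $\zeta\kappa^j\Sigma$ ($0\le j\le n$) is less than $\frac14\min\{1,g,\kappa g\}$. Item $j$ receives four consecutive stages:

| Stage | $d$ | Additional inequalities |
|---|---|---|
| 1 | $-e$ | $v\ge0$, compulsory |
| 2 | $-\delta_j$ | option, with charge $M$ |
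| 3 | $\kappa e+\kappa g/2$ | option, with charge $M+s_j$; $z\ge0$, compulsory |
| 4 | $\delta_j-\kappa g/2$ | none |

A final stage has $d=\zeta\kappa^nB$ and requires $z\ge0$. The budget is $U=nM+\Sigma-B$. Let $E_{j-1}$ be the entry of the first stage of item $j$, and let $E_n$ be the entry of the final stage.

Consider a solution within budget. Suppose both options of item $j$ are satisfied. Since $E_{j-1}\ge0$, inequalities (2) and (3) give, in stage 3,

$$v+w\ \ge\ \kappa(\kappa e+\delta_j)\ =\ \kappa e+\kappa g+\kappa\delta_j\ >\ d .$$

This contradicts $z\ge0$. So every item costs at least $M$. Since $U<(n+1)M$, exactly one option of each item is satisfied.

Let $J$ be the set of items that satisfy the option of stage 3. The total charge is $nM+\Sigma-s(J)$, so $s(J)\ge B$. Applying (2) and (3) through the four stages gives

$$E_j\ge\kappa E_{j-1}\quad(j\notin J),\qquad E_j\ge\kappa E_{j-1}+(\kappa-1)\delta_j\quad(j\in J). \tag{4}$$

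Thus $E_n\ge\zeta\kappa^ns(J)$. The final stage gives $E_n\le\zeta\kappa^nB$. Hence $s(J)=B$.

Conversely, suppose $s(J)=B$. Select the option of stage 3 for $j\in J$, and that of stage 2 otherwise. Set $E_0=0$ and make all links tight. At each selected option, put $w=(\kappa-1)v$ on a filler of weight $\gamma$. Put $w=0$ elsewhere.

Then (4) holds with equality, so $0\le E_j\le\zeta\kappa^j\Sigma$ and $E_n=\zeta\kappa^nB$. At each selected option, $v$ is within $1/2$ of $e$, so $w>0$. In stage 3,

$$z\ \ge\ \kappa g/2-\kappa E_{j-1}-\max\{1,\kappa\}\,|\delta_j|\ \ge\ 0 .$$

All compulsory inequalities hold, and the charge is at most $U$. ∎

#### B.2. Proof of Theorem 2

Let $f(\lambda)=1+1/\lambda$. An *arc* is an ordered pair $(\lambda,\lambda')$ of positive integers, and its *value* is $f(\lambda')/f(\lambda)$.

**Lemma 3.** *Take an instance of Exact Cover by 3-Sets with $3q$ elements and $s$ triples. Let $\Lambda$ be any integer exceeding a suitable fixed polynomial in $q+s$. In polynomial time, one can construct $3q$ compulsory and $4s$ optional arcs, with entries in $[\Lambda,4\Lambda]$, having the following property. An exact cover exists if and only if the values of the compulsory arcs and some of the optional arcs have product one.*

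*Proof.* Let $g=3q+s+1$. Take the first $2g$ primes greater than $8g$. They have polynomial size. Assign two of them, $p_k$ and $p'_k$, to each $k$ among the elements, the triples and one extra symbol $0$.

For each $k$, we choose an integer $\nu_k\ge\Lambda$ such that

- $p_k$ divides $3\nu_k+1$, and $p'_k$ divides $3\nu_k+2$;
- none of the other $2g-2$ primes divides any of $3\nu_k,\dots,3\nu_k+3$.

The first condition defines a residue class modulo $p_kp'_k$. Consider its first $8g$ members that are at least $\Lambda$. They are distinct modulo each of the other primes, so each such prime excludes at most four of them. Since $4(2g-2)<8g$, one remains. For $\Lambda$ above a fixed polynomial, $3\nu_k+2\le4\Lambda$.

Each triple $C=\{e_0,e_1,e_2\}$ receives four optional arcs:

$$(\nu_0,\ \nu_C)\qquad\text{and}\qquad(3\nu_C+i,\ 3\nu_{e_i}),\quad i=0,1,2.$$

Each element $e$ receives the compulsory arc $(3\nu_e,\ 3\nu_0+(e\bmod3))$.

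We use the identity $f(3\nu)f(3\nu+1)f(3\nu+2)=f(\nu)$. The compulsory arcs have product $f(\nu_0)^q/\prod_ef(3\nu_e)$. The four arcs of $C$ have product $\prod_{e\in C}f(3\nu_e)/f(\nu_0)$. An exact cover therefore gives product one.

Conversely, suppose a selection has product one. Among the factors $f(\cdot)$ in use, $p_C$ occurs only in the numerator of $f(3\nu_C)$ and the denominator of $f(3\nu_C+1)$, with equal multiplicity. So the arcs of $C$ with $i=0$ and $i=1$ are both selected or both omitted. The prime $p'_C$ gives the same conclusion for $i=1$ and $i=2$.

Finally, $p_e$ occurs only in $f(3\nu_e)$. One compulsory arc leaves $3\nu_e$, so exactly one selected arc enters it. The triples whose arcs $i=0,1,2$ are selected thus form an exact cover. ∎

*Step 1: the instance.* Put

$$n=2(3q+4s)+1,\quad K=n+2,\quad h=1,\quad M=(2n+2)K,\quad \delta=\frac1{100n}.$$

Apply Lemma 3 with a polynomially bounded $\Lambda\ge76(M+1)(2n+1)^2/\delta$. Write the arcs one after another, and place the same odd integer from $[\Lambda,4\Lambda]$ at both ends. This gives a sequence $\lambda_0,\dots,\lambda_n$ with $\lambda_0=\lambda_n$.

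For $i=1,\dots,n$, let $J_i=\{1,2\}$ if positions $i-1,i$ hold an optional arc. Let $J_i=\{2\}$ if they hold a compulsory arc, and $J_i=\{1\}$ otherwise. An exact cover exists if and only if there are $j_i\in J_i$ with

$$\prod_{i:\,j_i=2}\frac{f(\lambda_i)}{f(\lambda_{i-1})}=1. \tag{5}$$

Define times $t_0=0$, $b_i=t_{i-1}+\lambda_{i-1}+2$ and $t_i=b_i+\lambda_i+2$. The horizon is $N=t_n$. We call $[t_{i-1},t_i]$ *section* $i$.

For integers $u<v$, let the *ramp* $r_{u,v}(\tau)$ equal $-2$ for $\tau\le u$, equal $2$ for $\tau\ge v$, and be linear in between. On section $i$, define a staircase $H$ by

$$H(b_i+\tau)=4i-2+\min_{j\in J_i}r_{-j,j}(\tau).$$

Thus $H=4i$ within distance $\lambda_i$ of $t_i$.

Let $\eta=1/N$, $\alpha=1/(2N^2)$ and $t^*=(\lambda_0+1)/2$. Set

$$\hat S_t=\begin{cases}H(t)&\text{if $t$ is one of the $t_i$ or $b_i$},\\ \alpha t^*&\text{if }t=t^*,\\ 4n-\alpha t^*&\text{if }t=N-t^*,\\ H(t)-\eta&\text{otherwise.}\end{cases}$$

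Then $|\hat S_t-H(t)|\le\eta\le\delta$. Cumulative demand is $S_t=(M+1)t+\hat S_t$, so every demand exceeds $M$. Multiplying the demands and $K$ by $2N^2$ gives an equivalent instance with polynomially bounded positive integer data. We work with the unscaled instance.

For a plan, put $\hat X_t=X_t-(M+1)t$ and interpolate linearly between integers. Then $y_t=\hat X_t-\hat S_t$. A *breakpoint* is a time at which the slope of $\hat X$ changes. A plan that is never idle has one setup more than it has breakpoints.

Partition the periods into the following *groups*, each of odd length:

- $\{b_i-1,b_i,b_i+1\}$ for $1\le i\le n$;
- $\{t_i-\lambda_i,\dots,t_i+\lambda_i\}$ for $0<i<n$;
- $\{1,\dots,\lambda_0\}$, $\{N-\lambda_0,\dots,N-1\}$ and $\{N\}$.

Write $\mu(G)$ for the midpoint of a group $G$. The midpoints are the $b_i$, the $t_i$ with $i\ge1$, and $t^*$ and $N-t^*$. Define

$$I=\sum_G\sum_{t\in G}\big(\hat S_{\mu(G)}-\hat S_t\big).$$

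In this sum, $H$ contributes $1$ for each $i$ with $J_i=\{1,2\}$, and nothing else. The terms in $\alpha$ cancel, and the terms in $\eta$ add up to less than one. Hence $4s\le I<4s+1$.

Let $U=(2n+1)K+I$, and note that $U<M$. We show that a plan costing at most $U$ exists if and only if (5) can be satisfied.

*Step 2: regular plans.* Call a plan *regular* if it is never idle and its breakpoints are the times $b_i\pm j_i$, for some choice of $j_i\in J_i$. Such a plan has $2n+1$ setups, and $\hat X$ is linear on each group. Therefore

$$\sum_ty_t=I+\sum_G|G|\,y_{\mu(G)}. \tag{6}$$

A feasible regular plan thus costs at most $U$ exactly when its inventory vanishes at every midpoint.

Let $\sigma_i$ be the slope of the piece of $\hat X$ that contains time $t_i$. Zero inventory at all midpoints is equivalent to

$$\hat X_{t_i}=4i\ \ (1\le i\le n),\qquad\sigma_0=\sigma_n=\alpha,\qquad\sigma_{i-1}(\lambda_{i-1}+2-j_i)=\sigma_i(\lambda_i+2-j_i)\ \ (1\le i\le n). \tag{7}$$

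The last equation says that the values of $\hat X$ at $b_i-j_i$ and $b_i+j_i$ have average $4i-2$.

Put $\pi_i=\sigma_i(\lambda_i+1)$. That equation reads $\pi_i=\pi_{i-1}$ if $j_i=1$, and $\pi_i=\pi_{i-1}f(\lambda_i)/f(\lambda_{i-1})$ if $j_i=2$. Since $\lambda_0=\lambda_n$ and $\alpha\ne0$, system (7) is solvable exactly when (5) holds.

Suppose that (5) holds, and define $\hat X$ by (7). We check that it is feasible. We have

$$0<\pi_i\le\alpha(\lambda_0+1)(1+1/\Lambda)^n\le2\alpha N=\eta .$$

On section $i$, therefore, $\hat X(b_i+\tau)$ is within $\eta$ of $4i-2+r_{-j_i,j_i}(\tau)$. So $\hat X\ge H-\eta$, and production is positive throughout. At the midpoints $\hat X_t=\hat S_t$, and in every other period $\hat S_t=H(t)-\eta$. The plan has no shortage, and it costs $U$.

It remains to show that every plan costing at most $U$ is regular.

*Step 3: two breakpoints per section.* Take a feasible plan costing at most $U$. It is never idle, because every demand exceeds $U$. Since $I<K$, it has at most $2n$ breakpoints.

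The interval $[t_{i-1},t_{i-1}+\lambda_{i-1}]$ therefore contains a subinterval, with integer ends and length $\ell\ge\Lambda/(2n+1)$, on which $\hat X$ is linear. Let $\phi$ be the linear function that equals $\hat X-4(i-1)$ there.

At integers of this subinterval, $|\phi(t)|\le y_t+\eta$. Since $|\phi|$ is convex, its integral over the subinterval is at most the sum of these values, and hence at most $M+1$. For any linear function, that integral is at least $\frac\ell4\max|\phi|$. So $|\phi|\le4(M+1)/\ell$ on the subinterval, and the slope of $\phi$ is at most $8(M+1)/\ell^2$ in absolute value. A section has length at most $9\Lambda$. On the whole section, then,

$$|\phi|\le\frac{4(M+1)}\ell+\frac{72(M+1)\Lambda}{\ell^2}\le\frac{76(M+1)(2n+1)^2}{\Lambda}\le\delta .$$

Thus one piece of $\hat X$ lies on a line that stays within $\delta$ of $4(i-1)$ throughout the section. The same argument on $[t_i-\lambda_i,t_i]$ gives a later piece, on a line that stays within $\delta$ of $4i$.

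These two lines do not meet in the section, so its interior contains at least two breakpoints. There are $n$ sections and at most $2n$ breakpoints. Hence each section has exactly two in its interior, and there are no others. In particular, the plan has $2n+1$ setups, so

$$\sum_ty_t\le I<4s+1. \tag{8}$$

*Step 4: locating the breakpoints.* Let the breakpoints of section $i$ be $b_i+u<b_i+v$, and write $r=r_{u,v}$. The first and third pieces lie on the two lines of Step 3. So $\hat X(b_i+\tau)$ is within $\delta$ of $4i-2+r(\tau)$ on the section. Since there is no shortage,

$$r(\tau)\ge\min_{j\in J_i}r_{-j,j}(\tau)-2\delta\qquad(\tau=-2,\dots,2). \tag{9}$$

Taking $\tau=0$ shows that $u\le-1$. It also excludes $(u,v)=(-1,2)$, for which $r(0)=-2/3$.

Let $W=\sum_{\tau=-2}^2r(\tau)$. If $(u,v)$ is $(-1,1)$ or $(-2,2)$, then $W=0$. In every other case $W\ge2$, as follows. We use the fact that $r_{u,v}$ is pointwise non-increasing in $u$ and in $v$.

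- If $v\le0$, then $r\ge r_{-1,0}$, for which the sum is $2$.
- If $v=1$ and $u\le-2$, then $r\ge r_{-2,1}$, for which the sum is $2$.
- If $v=2$ and $u\le-3$, then $r\ge r_{-3,2}$, for which the sum is $2$.
- If $v\ge3$, then (9) gives $r(2)\ge2-2\delta$. The slope of the ramp is therefore at most $2\delta$, and $r\ge2-10\delta$ on $[-2,2]$.

In the five periods $b_i-2,\dots,b_i+2$ we have $\hat S_t\le H(t)$. Their total inventory is thus at least $W+1-5\delta$ if $J_i=\{1,2\}$, and at least $W-5\delta$ otherwise. If some section had $W\ge2$, summing over all sections would give

$$\sum_ty_t\ge4s+2-5n\delta>4s+1,$$

contrary to (8).

So $(u,v)=(-j,j)$ with $j\in\{1,2\}$ in every section. If $J_i=\{1\}$, inequality (9) at $\tau=1$ excludes $j=2$. If $J_i=\{2\}$, inequality (9) at $\tau=-1$ excludes $j=1$. The plan is therefore regular. By Step 2, equation (5) holds, and an exact cover exists. ∎
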